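\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\im}{\mathrm{i}}
\title{The Price of Curriculum Learning in Constrained Minimum-time Control: a Tight Topological Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a curriculum used in reinforcement learning based constrained optimal control: solve the minimum-time problem without collision constraints, then enlarge the safety distance while adjusting the previous solution. We ask how much terminal time is lost by starting in this way. The question is answered for $n$ unit-speed agents in the plane, each of which must reach the reflection of its start through the origin. For random starts at constant density, the optimal time is $\Theta(\sqrt n)$. We prove that every feasible motion obtainable from the first-stage optimum without passing one agent through another takes time $\Omega(n)$. More generally, if training may pass $k$ pairs of agents through each other, the best attainable time is $\Theta(n^{3/2}/\sqrt{n+k})$, for all $0\le k\le\binom n2$. A constant-factor approximation therefore requires a constant fraction of all pairs to collide during training. A polynomial loss persists when the first stage is solved only approximately. The lower bound counts winding patterns on a random sample of agents, and the upper bound is attained by sending batches of agents through a roundabout.
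\end{abstract}

\section{Introduction}

Minimum-time control with collision avoidance is a basic task for multi-agent reinforcement learning (RL). Collision penalties make exploration difficult, so the constraints are often introduced gradually by curriculum learning (CL) \cite{bengio,yan}. Ni et al.\ \cite{ni} combine this idea with an interpretable reward design. They give ranges for the terminal, guidance and penalty weights under which maximizing the return solves the constrained problem. Their first stage solves the minimum-time problem with safety distance zero, and each later stage increases the safety distance and starts from the previous policy. The weight bounds identify the global maximizer of each stage. They leave open whether a good solution of the last stage can be reached from the maximizer of the first. We now review what is known about this issue.

In learning and optimization, a warm start is known to select a homotopy class of trajectories. Bergman and Axehill \cite{bergman} compute locally optimal motions by gradually tightening a relaxed problem. Cao et al.\ \cite{cao} show that, under continuity assumptions, small policy updates cannot change the homotopy class without visiting penalized states. They also analyze a curriculum that inflates the penalized set, with a guarantee for a single connected barrier.

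For agents in the plane, the homotopy classes are braids. Braids have been used for planning and prediction \cite{bhattacharya,mavrogiannis}, and there are controllers that execute a prescribed braid \cite{diaz,battocletti}. Kasaura \cite{kasaura} shows experimentally that optimizing over several braids helps to avoid poor local optima. When the braid is unrestricted, Demaine et al.\ \cite{demaine} reconfigure $n$ labeled discs in time $O(d+\sqrt n)$, where $d$ is the largest displacement. In fluid mixing, the braid of the stirring rods is known to force exponential stretching of material lines \cite{boyland,finn}.

In summary, the existence of topological traps is understood, but we know of no bound on the terminal time lost in the trap selected by the unconstrained optimum. We also know of no bound on the number of collisions needed to escape it. The second question matters because an RL algorithm does violate constraints during training. This paper answers both questions for the antipodal swap, and makes three contributions:
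\begin{enumerate}[itemsep=0pt,topsep=0pt,leftmargin=*]
\item Going beyond the qualitative and experimental findings of \cite{cao,kasaura}, we show that for random initial states the fastest feasible motion in the first-stage braid is $\Theta(\sqrt n)$ times slower than the optimum. For this case we adapt the stretching argument of \cite{boyland}.
\item We show that the ratio is $\Theta(n/\sqrt{n+k})$ when $k$ pairs of agents may pass through each other, each any number of times. The lower bound replaces the length of a material line by a count of winding patterns, which behaves well under random sampling of the agents. The upper bound is constructive.
\item We extend the lower bound to inexact warm starts and to discrete policy updates. Even if training freely rearranges every pair that collides in the first-stage optimum, a factor $\Omega(n^{1/4})$ is lost.
\end{enumerate}

Section \ref{sec:pre} formulates the problem and the curriculum. Section \ref{sec:main} states the lower and upper bounds, and Section \ref{sec:prac} derives their consequences for training. Section \ref{sec:ex} works out an example, and Section \ref{sec:con} concludes. The proofs are in the appendices.

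\noindent\textbf{Notations:} The plane is identified with $\mathbb C$, with imaginary unit $\im$. $\mathbb E[\cdot]$ denotes expectation, and $\varphi=(1+\sqrt5)/2$. The symbols $c_1,c_2,\dots$ denote positive constants.

\section{Preliminary and Problem Formulation}\label{sec:pre}

This section defines the control problem and the set of solutions that a curriculum can reach.

\subsection{The Minimum-time Problem}

There are $n\ge2$ agents. Agent $i$ starts at $p_i\in\mathbb C$ and has goal $q_i=-p_i$. We write $e_i=q_i/|q_i|$ and call $\mathbb Re_i$ the \emph{line} of agent $i$. The starts are assumed to be safe and in general position.

\noindent\textbf{Assumption 1}. We have $|p_i-p_j|\ge1$ for $i\ne j$, and $0<|p_1|<\dots<|p_n|=R$. The lines of the agents are distinct.

A \emph{motion} of duration $T$ is a continuous map $x:[0,T]\to\mathbb C^n$ with $x_i(0)=p_i$ and $x_i(T)=q_i$. After time $T$ the agents rest at their goals. The minimum-time problem is
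\begin{subequations}\label{eq:P}
\begin{align}
T^*=\min_x\ &T\\
\text{s.t. }&|x_i(t)-x_i(t')|\le|t-t'| &&\text{for all }i,t,t',\label{eq:speed}\\
&|x_i(t)-x_j(t)|\ge r &&\text{for all }i\ne j\text{ and all }t,\label{eq:safe}
\end{align}
\end{subequations}
with safety distance $r=1$. A motion satisfying these constraints is \emph{feasible}. Agent $n$ must travel a distance $2R$, and the rigid rotation $x_i(t)=e^{\im t/R}p_i$ is feasible. Also $R\ge1/2$, and comparing areas gives $n\le(2R+1)^2$. Hence
\begin{equation}\label{eq:basic}
1\le 2R\le T^*\le\pi R,\qquad \sqrt n\le4R.
\end{equation}

\subsection{Curriculum Formulation}

Stage 1 of the curriculum in \cite{ni} drops (\ref{eq:safe}). With the negative distance to the goals as guidance function, the continuous-time form of its return is
\[
J(x)=\alpha\gamma^{T}-\beta\int_0^T\gamma^t\sum_i|x_i(t)-q_i|\,dt,\qquad \alpha,\beta>0,\quad 0<\gamma<1.
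\]
Constraint (\ref{eq:speed}) gives $T\ge2R$ and $|x_i(t)-q_i|\ge\max\{2|p_i|-t,0\}$. So, for all such weights, the unique maximizer is the straight motion at full speed,
\begin{equation}\label{eq:x0}
x_i^\circ(t)=\min\{t-|p_i|,\,|p_i|\}\,e_i,\qquad 0\le t\le 2R.
\end{equation}
The agents pass the origin one after another, in the order $1,\dots,n$. No two of them ever coincide, so $x^\circ$ satisfies (\ref{eq:safe}) for some small $r>0$.

The later stages modify this motion. A \emph{deformation} is a family of motions $x^\sigma$, $0\le\sigma\le1$, that is jointly continuous in $\sigma$ and $t$ when time is rescaled to $[0,1]$. It \emph{breaks} the pair $\{i,j\}$ if $x_i^\sigma(t)=x_j^\sigma(t)$ for some $\sigma$ and $t$. For $0\le k\le\binom n2$, define
\begin{equation}\label{eq:Tk}
T_k=\inf\left\{T:\ \begin{array}{l}\text{some feasible motion of duration $T$ is joined to $x^\circ$}\\ \text{by a deformation that breaks at most $k$ pairs}\end{array}\right\}.
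\end{equation}
We call $T_k/T^*$ the \emph{price of the curriculum}. The intermediate motions need not satisfy (\ref{eq:speed}). Requiring it would not change $T_k$, since they can be made piecewise linear in $t$ without breaking new pairs and then slowed down.

The value $T_0$ is the best outcome of an ideal curriculum, in which $r$ grows from a small positive value to $1$ and the motion always respects the current $r$. Such a curriculum breaks no pair. Conversely, a deformation that breaks no pair is of this kind: let $r(\sigma)$ be the least distance between two agents in the motions $x^{\sigma'}$ with $\sigma'\ge\sigma$, capped at $1$. Definition (\ref{eq:Tk}) allows unlimited computation, full observation and arbitrary reward weights in the later stages. A lower bound on $T_k$ therefore cannot be removed by improving any of these.

\section{Lower and Upper Bounds on the Terminal Time}\label{sec:main}

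The lower bound comes from traffic that arrives from three directions in turn. An agent has \emph{type} $\tA$, $\tB$ or $\tC$ if the direction $e_i$ is less than $30^\circ$ away from $0^\circ$, $120^\circ$ or $240^\circ$, respectively. Other agents have no type. An \emph{$M$-round sequence} is a set of agents $i_1<\dots<i_{3M}$ whose types are $\tA,\tB,\tC,\tA,\tB,\tC,\dots$ in this order.

\noindent\textbf{Theorem 1}. Let Assumption 1 hold, and let $V$ be an $M$-round sequence with $M\ge1$. Suppose that a feasible motion of duration $T$ is joined to $x^\circ$ by a deformation that breaks at most $k$ pairs contained in $V$. Then
\begin{equation}\label{eq:lower}
T\ge\frac{c_1M}{\sqrt{1+k/M}},
\end{equation}
where $c_1$ is an absolute constant. If $k=0$, then also
\begin{equation}\label{eq:explicit}
2T+\ln(12T)\ge3M\ln\varphi .
\end{equation}

\noindent\textbf{Proof}. See Appendix \ref{app:1}. \hfill$\blacksquare$

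The motions in Theorem 1 need not visit the origin or stay near the original lines, and all agents may move at once. Nevertheless, for $k=0$ and $M$ of order $n$, they are no faster than a queue at the origin, up to a constant factor. The next theorem gives a matching construction.

\noindent\textbf{Theorem 2}. There is an absolute constant $c_2$ such that, under Assumption 1 and for all $0\le k\le\binom n2$,
\begin{equation}\label{eq:upper}
T_k\le c_2\Big(R+\frac{n}{\sqrt{1+k/n}}\Big).
\end{equation}

\noindent\textbf{Proof}. See Appendix \ref{app:2}. \hfill$\blacksquare$

By (\ref{eq:basic}) and (\ref{eq:upper}), the price is $O(n/\sqrt{n+k})$ for every antipodal swap. It is $O(1)$ when $R=\Omega(n)$. The latter is the scale of the familiar benchmark in which the agents start along a circle \cite{orca}, so that benchmark does not reveal the effect. In the next section the agents fill a disc.

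\section{Consequences for Practical Training}\label{sec:prac}

We first show that the largest possible price is typical. We then allow an inexact first stage and discrete updates.

\subsection{Random Initial States}

Fix $\zeta\ge10$. Draw independent uniform points from the disc of radius $\zeta\sqrt n$ about the origin, and reject a point if it is at distance less than $1$ from an accepted point. Stop when $n$ points are accepted, and number them by increasing modulus. Assumption 1 holds almost surely. The constants in this section depend only on $\zeta$.

\noindent\textbf{Theorem 3}. For these random starts, $T^*=\Theta(\sqrt n)$. With probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{eq:price}
\frac{c_3\,n}{\sqrt{n+k}}\le\frac{T_k}{T^*}\le\frac{c_4\,n}{\sqrt{n+k}}\qquad\text{for all }0\le k\le\binom n2 .
\end{equation}

\noindent\textbf{Proof}. See Appendix \ref{app:3}. \hfill$\blacksquare$

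Thus the ideal curriculum loses a factor $\Theta(\sqrt n)$, and breaking $O(n)$ pairs gains only a constant factor. If a fraction $f\ge1/n$ of all pairs may be broken, the price is $\Theta(f^{-1/2})$.

\subsection{Inexact Warm Starts and Discrete Updates}

The \emph{distance} between two motions $x,y$ is $\max_{i,t}|x_i(t)-y_i(t)|$. A pair is \emph{$\varepsilon$-critical} if its two agents come within distance $2\varepsilon$ of each other in $x^\circ$.

\noindent\textbf{Corollary 1}. Let $\varepsilon\ge0$, possibly depending on $n$. For the random starts, the following holds with probability at least $0.99-o(1)$, for all $k$ and all motions $y$ within distance $\varepsilon$ of $x^\circ$. If a feasible motion of duration $T$ is joined to $y$ by a deformation that breaks at most $k$ pairs besides the $\varepsilon$-critical ones, then
\[
\frac{T}{T^*}\ge c_5\Big(\frac1n+\frac k{n^2}+\frac{\varepsilon}{\sqrt n}\Big)^{-1/2}.
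\]

\noindent\textbf{Proof}. See Appendix \ref{app:3}. \hfill$\blacksquare$

For $\varepsilon=1/2$, every pair that violates the final constraint in $x^\circ$ is critical. So a learner may raise $r$ from $0$ to $1$ in a single jump and resolve all the resulting collisions in any way it likes. Unless it also breaks pairs that were safe at the start, it loses a factor $\Omega(n^{1/4})$.

\noindent\textbf{Corollary 2}. Suppose that (\ref{eq:price}) holds. Consider a finite sequence of motions starting with $x^\circ$, in which consecutive motions are at distance less than $1/2$. If the last motion is feasible and has duration at most $\eta T^*$, then at least $c_3^2n^2/\eta^2-n$ distinct pairs violate the safety distance $1$ in some motion of the sequence.

\noindent\textbf{Proof}. Interpolate linearly between consecutive motions. A pair broken by one of these interpolations is at distance less than $1$, at some time, in the earlier of the two motions. If $k$ pairs are broken in total, then $\eta\ge T_k/T^*\ge c_3n/\sqrt{n+k}$. \hfill$\blacksquare$

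The weights of \cite[Theorem 2]{ni} are designed to rank every feasible trajectory above every colliding one. Under any such reward, a learner that has become feasible, moves continuously and never lowers its return cannot break another pair. The ranking that makes the global maximizer correct thus also keeps such a learner in its current braid.

\noindent\textbf{Remark 1}. By scaling, Theorem 1 holds for a safety distance $r<1$ with $T$ replaced by $T/r$. With a horizon $t_{\max}$, the ideal curriculum therefore cannot raise $r$ above $t_{\max}/(c_1M)$, although the problem with $r=1$ is solvable whenever $t_{\max}\ge\pi R$. The same scaling covers discrete time. If steps have length at most $1/2$ and the distance $1$ is checked only at sampling times, the interpolated motion satisfies (\ref{eq:safe}) with $r=1/2$.

\section{Example}\label{sec:ex}

We have not optimized the constant $c_1$, but (\ref{eq:explicit}) is effective at moderate sizes. For an integer $d\ge1$, take the $M=d(d+1)/2$ points
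\[
a\,e^{-\im\pi/6}+b\,e^{\im\pi/6},\qquad a,b\in\{1,2,\dots\},\quad a+b\le d+1,
\]
and their rotations by $120^\circ$ and $240^\circ$ as goals. These $n=3M$ points lie in a unit triangular lattice and have modulus less than $d+1$. After a slight dilation and perturbation, Assumption 1 holds with $R<d+1$, and the three copies of each point are consecutive in the order $\tA,\tB,\tC$. All agents then form an $M$-round sequence. Table \ref{tb:ex} lists the resulting bounds.

\begin{table}[htbp]
\centering
\caption{Bounds for the lattice example, computed from (\ref{eq:basic}) and (\ref{eq:explicit})}
\label{tb:ex}
\begin{tabular}{cccc}
\hline
$d$ & $n$ & Optimal time $T^*$ & Ideal curriculum $T_0$\\
\hline
10 & 165 & $<35$ & $>36$\\
20 & 630 & $<66$ & $>147$\\
50 & 3825 & $<161$ & $>915$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Remark 2}. The loss in time need not come with a loss in fuel. Suppose that the $2n$ starts and goals are pairwise at least $2$ apart, as in the example dilated by $2$. Move the agents one at a time, in the order $1,\dots,n$, and replace each chord through the unit disc around a resting agent by the shorter arc. This breaks no pair, and the total distance is at most $\pi/2$ times its minimum. The loss is also specific to the plane. In $\mathbb R^3$ the configuration space of labeled points is simply connected, so $T_0=T^*$.

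\section{Conclusion}\label{sec:con}

We have determined, up to constant factors, the cost of introducing collision constraints by a curriculum in a random antipodal swap. The first stage fixes a passing order whose fastest feasible realization is $\Theta(\sqrt n)$ times slower than the optimum. Allowing $k$ pairs to pass through each other reduces the factor to $\Theta(n/\sqrt{n+k})$. Correct reward weights at every stage therefore do not by themselves make the curriculum effective.

The results concern assigned goals and learners whose trajectories continue to reach those goals. They do not cover restarts, or the coverage experiment of \cite{ni}, in which landmarks are not assigned. It remains open whether $T_0/T^*=O(\sqrt n)$ for arbitrary assigned goals.

\appendix

\section{Proof of Theorem 1}\label{app:1}

The proof has 7 steps. Steps 1--3 show that the first-stage braid forces a curve to wind around the agents in exponentially many patterns. Steps 4--6 limit what a feasible motion can do to this curve in time $T$. Step 7 compares the two bounds on a random sample of agents. Throughout, $x$ is the feasible motion in the theorem.

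\noindent\textbf{Step 1. Compare radial motions.} Call a motion \emph{radial} if agent $i$ is at $y_i(t)e_i$, where $y_i$ is real and has exactly one zero $\tau_i$, its \emph{passage time}.

\noindent\textbf{Lemma 1}. Any two radial motions are joined by a deformation that breaks no pair whose passage times are in the same strict order in both.

\noindent\textbf{Proof}. Rescale time to $[0,1]$, and denote the two motions by $(y_i,\tau_i)$ and $(y_i',\tau_i')$. Let $\psi_i^\sigma$ be the increasing homeomorphism of $[0,1]$ that sends $(1-\sigma)\tau_i+\sigma\tau_i'$ to $\tau_i$ and is linear on each side of that point. First deform through $y_i\circ\psi_i^\sigma$. The function $y_i\circ\psi_i^1$ has the same sign as $y_i'$ everywhere, so we may then interpolate linearly to $y_i'$. All these motions are radial, and common strict orders of passage times are preserved. Since the lines are distinct, two agents can coincide only if their passage times are equal. \hfill$\blacksquare$

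\noindent\textbf{Step 2. Transport a curve by the braid.} Let $D$ be the closed disc of radius $R+T+1$ about the origin. Choose $z_{\tB},z_{\tC}\in\partial D$ in the sectors of types $\tB$ and $\tC$, off all the lines. Let $\Gamma$ be the arc formed by the two radii from $z_{\tB}$ to $0$ to $z_{\tC}$. By (\ref{eq:basic}), its length is at most $5T$.

Let $U\subseteq V$ be an $m$-round sequence that contains no broken pair. In Steps 2 and 3 we ignore all other agents. We use the standard action of braids on the punctured disc \cite[Chapter 9]{farb}, in the following form. A motion of distinct points in the interior of $D$ extends to an isotopy of $D$ that starts at the identity and fixes $\partial D$. The homotopy class of the final image of $\Gamma$ in
\[
X=D\setminus\{q_i:i\in U\},
\]
with endpoints fixed, does not depend on the extension. It is also unchanged by deformations in the interior of $D$ that break no pair.

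Our deformation can be placed in the interior of $D$ by composing it with a radial homeomorphism from $\mathbb C$ onto that interior which fixes the disc of radius $R+T$. By Lemma 1, we may therefore compute the class produced by $x$ by moving the agents of $U$ along their segments one at a time, in increasing order.

Between two moves, draw a \emph{ray} from each agent radially outward to $\partial D$. The complement of the rays is star-shaped about the origin. As usual \cite{grigoriev}, we record a path by its word of signed ray crossings. A \emph{gap} is a portion of the path between consecutive crossings, including the first and last portions. Each gap has two \emph{ends}, each of which is a ray or one of $z_{\tB},z_{\tC}$. Initially the word is empty and there is one gap.

We claim that the path can be chosen to cross only rays of agents that have already moved, and that moving agent $i$ changes the word by the following rule:
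\begin{equation}\label{eq:rule}
\begin{array}{l}
\text{insert one letter for agent $i$ into every gap whose ends lie on}\\
\text{opposite sides of the line of $i$, and leave the other gaps unchanged.}
\end{array}
\end{equation}
Indeed, by induction no end lies on the line of $i$. In the star-shaped complement of the rays, deform each gap so that it runs radially inward beside its first end, along a chord of a small circle about the origin, and radially outward beside its second end. If the ends are on the same side of the line of $i$, the gap misses this line. Otherwise it crosses the line once, at an interior point of $[p_i,q_i]$. Now move agent $i$ by an isotopy supported in a thin neighborhood of $[p_i,q_i]$ that misses all other rays. Each crossing is pushed into a thin finger around $q_i$, which crosses the new ray of $i$ once. This proves the claim.

\noindent\textbf{Step 3. Count the gaps and their parity vectors.} By (\ref{eq:rule}), consecutive letters always belong to different agents, so the word is reduced. The \emph{parity vector} of a gap is the element of $\{0,1\}^U$ that counts, modulo $2$, the letters of each agent preceding it. An insertion step preserves the coordinates of earlier agents, and the two halves of a split gap differ in the new coordinate. By induction, \emph{all gaps have different parity vectors}.

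Let $(a,b,c)$ count the gaps whose ends have types $\{\tB,\tC\}$, $\{\tC,\tA\}$ and $\{\tA,\tB\}$, respectively. The line of an agent of type $\tA$ separates the sectors of types $\tB$ and $\tC$. Its move therefore splits every $\{\tB,\tC\}$ gap into one gap of each of the other two kinds. A $\{\tC,\tA\}$ gap is either unchanged or split into a $\{\tC,\tA\}$ gap and a gap with two ends of type $\tA$, and likewise for $\{\tA,\tB\}$. A gap with two ends of the same type produces only such gaps. Thus $(a,b,c)$ becomes $(0,a+b,a+c)$. By symmetry, one round acts as
\[
(a,b,0)\to(0,a+b,a)\to(a+b,0,2a+b)\to(3a+2b,\,2a+b,\,0).
\]
Starting from $(1,0,0)$, after $m$ rounds we obtain the Fibonacci numbers $(F_{3m+1},F_{3m},0)$. The number of gaps whose ends have different types is therefore
\begin{equation}\label{eq:fib}
F_{3m+2}\ge\varphi^{3m}\ge4^m .
\end{equation}

The lifts of the final rays cut the universal cover of $X$ into tiles whose adjacency graph is a tree. A reduced word describes a geodesic in this tree, with one tile for each gap. Hence the lift of \emph{every} path in our homotopy class crosses the corresponding lifted rays in order and enters all of these tiles.

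\noindent\textbf{Step 4. Extend the feasible motion to a flow, and prove (\ref{eq:explicit}).} Define
\[
v(t,z)=\sum_{i=1}^n\max\{0,\,1-2|z-x_i(t)|\}\,\dot x_i(t).
\]
By (\ref{eq:safe}), the terms are nonzero on disjoint open discs. So $|v|\le1$, and $v$ is $2$-Lipschitz in $z$. It is also measurable in $t$ and vanishes near $\partial D$. Its flow $\Phi_t$ is an isotopy of $D$ with $\Phi_t(p_i)=x_i(t)$. Every point moves at speed at most $1$, and $\Phi_T$ is $e^{2T}$-Lipschitz by Gronwall's inequality. For every $U$ as in Step 2, the path $\Phi_T(\Gamma)$ lies in the class computed there.

If $k=0$, take $U=V$. Two points on ends of different types subtend an angle of at least $60^\circ$ at the origin. One of them has modulus at least $1/2$, because the goals are at least $1$ apart. Their distance is thus at least $\sqrt3/4$. By Step 3,
\[
\tfrac{\sqrt3}4\,\varphi^{3M}\le\operatorname{length}\Phi_T(\Gamma)\le5Te^{2T}.
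\]
Since $20/\sqrt3<12$, this gives (\ref{eq:explicit}).

\noindent\textbf{Step 5. Encode the trajectories of points of $\Gamma$.} Fix $s\ge1$ and put $K=\lfloor T/s\rfloor+1$. Cut $\Gamma$ into at most $5K$ subarcs of length at most $s$, and tile the plane by half-open squares of side $s$. The \emph{code} of $u\in\Gamma$ consists of its subarc and the squares containing $\Phi_{js}(u)$ for $j=0,\dots,K-1$. Given the subarc or the previous square, there are at most $9$ choices for the next square. So at most $5K\cdot9^K\le45^K$ codes occur.

For a code $\chi$ whose squares have centers $o_0,\dots,o_{K-1}$, let
\[
N_\chi=\{i:\ |x_i(js)-o_j|\le4s\text{ for some }j\}.
\]
A disc of radius $4s$ contains at most $(8s+1)^2$ points that are pairwise at least $1$ apart. Hence
\begin{equation}\label{eq:near}
|N_\chi|\le81s^2K .
\end{equation}
The codes and the sets $N_\chi$ do not depend on $U$.

\noindent\textbf{Step 6. Bound the number of winding patterns.} For each agent $i$, let $\vartheta_i(u,t)$ be a continuous argument of $(\Phi_t(u)-x_i(t))/q_i$ on $\Gamma\times[0,T]$, and put
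\[
\kappa_i(u)=\lfloor\vartheta_i(u,T)/(2\pi)\rfloor .
\]
For $i\in U$, a continuous argument of $(z-q_i)/q_i$ on the universal cover of $X$ lies in $2\pi\mathbb Z$ exactly on the lifts of the ray of $i$. Thus $\kappa_i$ is constant on each tile, changes by $\pm1$ across a lifted ray of $i$, and does not change across other lifted rays. By Step 3, the \emph{pattern} $(\kappa_i(u)\bmod2)_{i\in U}$ takes at least $4^m$ values as $u$ ranges over $\Gamma$.

The $3m$ lines of $U$ divide the plane into at most $12m+1$ convex cells: open sectors, open half-lines and the origin. Suppose that $u,u'$ have the same code $\chi$ and that $\Phi_T(u),\Phi_T(u')$ lie in the same cell. We claim that
\begin{equation}\label{eq:same}
\kappa_i(u)=\kappa_i(u')\qquad\text{for all }i\in U\setminus N_\chi .
\end{equation}
Let $B_j$ be the closed disc of radius $2s$ about $o_j$. For $js\le t\le\min\{(j+1)s,T\}$, both $\Phi_t(u)$ and $\Phi_t(u')$ lie in $B_j$, whereas $|x_i(t)-o_j|>3s$. The subarc containing $u$ and $u'$ lies in $B_0$. Put $\Delta(t)=\vartheta_i(u,t)-\vartheta_i(u',t)$. A closed disc subtends an angle less than $\pi$ at any point outside it. Therefore $|\Delta(0)|<\pi$, and $\Delta(t)$ never equals $\pm\pi$. It follows that $|\Delta(T)|<\pi$.

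The segment from $\Phi_T(u')$ to $\Phi_T(u)$ lies in $B_{K-1}$ and so avoids $q_i$. The change of $\arg(z-q_i)$ along it is congruent to $\Delta(T)$ modulo $2\pi$ and has absolute value less than $\pi$, so it equals $\Delta(T)$. The segment lies in one cell, so it either misses the line of $i$ or is contained in it. In the first case the argument of $(z-q_i)/q_i$ avoids $2\pi\mathbb Z$, and in the second it is constant. This proves (\ref{eq:same}).

Each combination of a code $\chi$ and a cell thus yields at most $2^{|U\cap N_\chi|}$ patterns, and so $4^m\le(12m+1)\sum_\chi2^{|U\cap N_\chi|}$. Since $12m+1\le7\cdot2^m$ for all integers $m\ge0$,
\begin{equation}\label{eq:key}
2^m\le7\sum_\chi2^{|U\cap N_\chi|}.
\end{equation}

\noindent\textbf{Step 7. Sample the agents, and prove (\ref{eq:lower}).} We use sampling followed by deletion, as in \cite[Chapter 3]{alon}. We may assume $k\le\binom{3M}2$. Set
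\[
h=1+\lfloor24k/M\rfloor,\qquad s=\sqrt h,
\]
and let $S$ contain each agent of $V$ independently with probability $1/h$.

Take $\lfloor M/(3h)\rfloor$ disjoint blocks of $3h$ consecutive rounds of $V$. A block \emph{succeeds} if $S$ contains an agent of type $\tA$ from its first $h$ rounds, one of type $\tB$ from the next $h$, and one of type $\tC$ from the last $h$. This has probability at least $(1-1/e)^3>1/4$. Select one such triple from each successful block. While the selected agents contain a broken pair, discard a triple containing one of its members. What remains is an $m$-round sequence $U\subseteq S$ with no broken pair. The expected number of broken pairs in $S$ is at most $k/h^2\le M/(24h)$. Hence
\begin{equation}\label{eq:Em}
\mathbb E[m]\ge\frac14\Big\lfloor\frac M{3h}\Big\rfloor-\frac{M}{24h}\ge\frac M{24h}-\frac14 .
\end{equation}
On the other hand, Jensen's inequality, (\ref{eq:key}) and (\ref{eq:near}) give
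\[
2^{\mathbb E[m]}\le7\sum_\chi\mathbb E\big[2^{|S\cap N_\chi|}\big]\le7\cdot45^K(1+1/h)^{81hK}\le7\cdot45^Ke^{81K}\le2^{126K}.
\]
Together with (\ref{eq:Em}), this yields $M/(24h)\le127(T/\sqrt h+1)$, that is,
\[
M/\sqrt h\le3048\,(T+\sqrt h).
\]
Now $h\le109M\le37n$, and $\sqrt n\le2T$ by (\ref{eq:basic}), so $\sqrt h\le13T$. Finally $h\le24(1+k/M)$. This proves (\ref{eq:lower}) with $c_1=10^{-6}$.

\section{Proof of Theorem 2}\label{app:2}

The proof has 6 steps. The agents are grouped into batches that occupy concentric rings. Each batch moves inward, makes a half turn in the innermost ring and moves outward, and all batches advance in parallel. All implied constants are absolute.

\noindent\textbf{Step 1. Form the batches.} Let $w=\lfloor\sqrt{1+k/n}\rfloor$, so that $1\le w\le\sqrt n$. Divide the agents $1,\dots,n$ into $Q=\lceil n/w^2\rceil$ consecutive batches of at most $w^2$ agents. At most $n(w^2-1)/2\le k$ pairs lie within a batch, and
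\[
Qw\le2n/w\le4n/\sqrt{1+k/n}.
\]
It suffices to construct a feasible motion of duration $O(R+Qw)$, and a deformation to $x^\circ$ that breaks no pair from different batches.

\noindent\textbf{Step 2. Define ordered states.} Write the position of agent $i$ as $\rho_ie^{\im\theta_i}$, with $\rho_i>0$ and $\theta_i\in\mathbb R$. Its \emph{reference angle} $\omega_i$ is an argument of $p_i$ before its half turn, and an argument of $q_i$ afterwards. By Assumption 1, the reference angles are always distinct modulo $2\pi$. We normalize to $\omega_i\in[0,2\pi)$ by adding the same multiple of $2\pi$ to $\omega_i$ and $\theta_i$.

A state is \emph{ordered} if, whenever $|\rho_i-\rho_j|<1$ and $\omega_i<\omega_j$,
\begin{equation}\label{eq:ord}
\delta_{ij}\le\theta_j-\theta_i\le2\pi-\delta_{ij},\qquad\delta_{ij}=\frac{\pi}{2\min\{\rho_i,\rho_j\}}.
\end{equation}
The squared distance between two agents is
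\begin{equation}\label{eq:dist}
(\rho_i-\rho_j)^2+4\rho_i\rho_j\sin^2\frac{\theta_j-\theta_i}2 .
\end{equation}
Since $\sin(\delta/2)\ge\delta/\pi$ for $0\le\delta\le\pi$, an ordered state satisfies (\ref{eq:safe}). For fixed radii, (\ref{eq:ord}) is a convex condition on the angles. It is preserved when a common positive constant is added to all radii. It is also preserved when a common constant is added to all $\theta_i$ and $\omega_i$ and they are normalized again.

\noindent\textbf{Step 3. Rearrange the agents in an annulus.}

\noindent\textbf{Lemma 2}. Let $1\le H\le L$ be integers. Consider two ordered states of the same agents, with the same reference angles, in which
\[
L\le\rho_i\le L+H-1,\qquad|\theta_i-\omega_i|\le2\pi H/L .
\]
Suppose that the list of agents, sorted by $\omega_i$, can be cut into at most $H$ intervals, called \emph{lanes}, such that in each state the radii within a lane differ pairwise by at least $1$. Then the agents can move from the first state to the second in time $O(H)$, at speed at most $1$, through ordered states. All radii stay between $L$ and the largest radius in the two given states.

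\noindent\textbf{Proof}. Number the lanes in order from $0$, let $g_i\le H-1$ be the lane of agent $i$, and put
\begin{equation}\label{eq:lane}
\bar\theta_i=(1-H/L)\,\omega_i+2\pi g_i/L .
\end{equation}
Then $|\bar\theta_i-\omega_i|\le2\pi H/L$. If $\omega_i<\omega_j$ and the lanes differ, then
\begin{equation}\label{eq:lanegap}
2\pi/L\le\bar\theta_j-\bar\theta_i\le2\pi-2\pi/L .
\end{equation}
Since $\delta_{ij}\le\pi/(2L)$, the angles $\bar\theta_i$ form an ordered state with either set of radii. By convexity, we may interpolate linearly from the first angles to $\bar\theta_i$ at the beginning, and from $\bar\theta_i$ to the second angles at the end. All radii are below $2L$, so each interpolation takes time at most $8\pi H$.

It remains to change the radii, which we do in all lanes simultaneously. A lane has at most $H$ agents. Move them linearly to the radii $L,L+1,\dots$, keeping their radial order. Then sort them into the radial order of the second state by odd--even transposition, which uses at most $H$ rounds of disjoint exchanges of neighbors \cite[Section 5.3.4]{knuth}. Finally, move them linearly to their target radii. The first and last moves take time at most $H$ and keep radial differences within a lane at least $1$.

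To exchange two neighbors with $\omega_i<\omega_j$, increase $\theta_j$ by $\pi/L$, interchange the two radii linearly, and restore $\theta_j$. This takes time at most $4\pi+1$. While the radii change,
\[
\theta_j-\theta_i=(1-H/L)(\omega_j-\omega_i)+\pi/L\in[\pi/L,\,2\pi-\pi/L].
\]
All other agents of the lane stay at radial distance at least $1$ from both. By (\ref{eq:lanegap}), angle differences between lanes also stay in $[\pi/L,2\pi-\pi/L]$. Every state is therefore ordered. \hfill$\blacksquare$

\noindent\textbf{Step 4. Schedule the batches.} For an integer $a\ge2$, \emph{ring} $a$ consists of the radii $aw,\dots,aw+w-1$. Number the agents of a batch by $\nu=0,1,\dots$ in order of increasing reference angle. Agents with the same value of $\lfloor\nu/w\rfloor$ form a \emph{group}, so a batch has at most $w$ groups. The \emph{standard position} of the batch in ring $a$ is
\[
\rho=aw+(\nu\bmod w),\qquad\theta=\Big(1-\frac1a\Big)\omega+\frac{2\pi}{aw}\Big\lfloor\frac\nu w\Big\rfloor .
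\]
These angles are (\ref{eq:lane}) with $H=w$, $L=aw$ and the groups as lanes. Thus the standard position is ordered, and $|\theta-\omega|\le2\pi/a$. Different rings are at radial distance at least $1$, so standard positions in distinct rings together form an ordered state. We use two operations, each of duration $O(w)$.
\begin{itemize}[itemsep=0pt,topsep=0pt,leftmargin=*]
\item \emph{Exchange.} Two batches in rings $a$ and $a+1$ move to their standard positions in each other's ring. Apply Lemma 2 with $H=2w$ and $L=aw$. The lanes are obtained by cutting the merged list before the first agent of every group of either batch. There are at most $2w$ lanes, and the motion stays within the radial range of the two rings.
\item \emph{Turn.} The batch in ring $2$ rotates rigidly by $\pi$, and $\pi$ is added to its reference angles. Its state remains ordered, and its sorted list is shifted cyclically. It then moves to its new standard position by Lemma 2 with $H=L=2w$. Cutting at the boundaries of the old and the new groups gives at most $2w$ lanes. All radii stay in $[2w,3w-1]$.
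\end{itemize}
Start with batch $b$ in ring $b+1$, for $b=1,\dots,Q$, and run $2Q-1$ phases. Batch $b$ turns in phase $2b-1$. Batches $b<b'$ exchange in phase $b+b'-1$, when they occupy rings $b'-b+1$ and $b'-b+2$, respectively. Thus batch $b$ moves one ring inward in each of the phases $b,\dots,2b-2$, turns in ring $2$, and moves one ring outward in each of the phases $2b,\dots,b+Q-1$. Each batch takes part in at most one operation per phase, so simultaneous operations use disjoint rings. The total time is $O(Qw)$.

\noindent\textbf{Step 5. Connect the starts and the goals to the rings.} Put $L=H=\lceil4\pi R\rceil+(Q+2)w$. Keeping $\theta_i=\omega_i$, increase the radii linearly from $|p_i|$ to $L+2|p_i|$. By (\ref{eq:dist}), no distance decreases.

If two of the resulting radii differ by less than $1$, then $\big||p_i|-|p_j|\big|<1/2$. Since $|p_i-p_j|\ge1$, the angle between $p_i$ and $p_j$ then exceeds $1/(2R)\ge\pi/(2L)$. So the resulting state is ordered. Moreover, agents whose reference angles differ by at most $1/(2R)$ have radii differing by at least $1$.

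Apply Lemma 2 to this state and to the initial state of Step 4 with all radii increased by $L$. To form the lanes, cut the sorted list wherever the reference angle passes a multiple of $1/(2R)$, and also after every $w$-th agent. This gives at most $\lceil4\pi R\rceil+n/w\le H$ lanes. The lane condition for the first state was just verified. It holds for the second because the members of a batch within one lane have at most $w$ consecutive values of $\nu$. Afterwards, decrease all radii simultaneously by $L$, through ordered states.

This takes time $O(R+Qw)$, and it works for any assignment of the batches to the rings $2,\dots,Q+1$. The same construction for the goals, reversed in time, leads from the final state of Step 4 to the goals. We have obtained a feasible motion $x$ of duration $O(R+Qw)$.

\noindent\textbf{Step 6. Deform $x$ to $x^\circ$.} Let $I_i$ be the time interval during which agent $i$ performs the rigid rotation of its turn. Outside the interior of $I_i$, define
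\[
x_i^\sigma(t)=\rho_i(t)\exp\big(\im[(1-\sigma)\theta_i(t)+\sigma\omega_i]\big),\qquad0\le\sigma\le1,
\]
with the reference angle in force at time $t$. This does not depend on the normalization of the angles, and it fixes the starts and goals.

Suppose that two agents, neither of which is rotating, have equal radii and $\omega_i<\omega_j$. Either (\ref{eq:ord}) holds, or $\theta_i=\omega_i$ and $\theta_j=\omega_j$, as in the first and last radial moves. In both cases $\theta_j-\theta_i$ and $\omega_j-\omega_i$ lie in $(0,2\pi)$. So does every convex combination of them, and the agents do not coincide for any $\sigma$.

On $I_i$, let $x_i^0=x_i$, and let $x_i^1$ be the uniform straight motion between its two opposite endpoints. Now $x_i^\sigma(t)$ is defined on the boundary of the rectangle $I_i\times[0,1]$, with values in the closed disc of radius $3w-1$. This disc is convex, so the map extends continuously to the rectangle with values in the disc. During $I_i$, all other batches have radii at least $3w$. Hence no pair from different batches is broken.

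The motion $x^1$ is radial, and its batches pass the origin in the order $1,\dots,Q$, as they do in $x^\circ$. By Lemma 1, it is joined to $x^\circ$ without breaking any pair from different batches. By Step 1, this proves (\ref{eq:upper}).

\section{Proof of Theorem 3 and Corollary 1}\label{app:3}

The proof has 3 steps. Write $R_0=\zeta\sqrt n$. By (\ref{eq:basic}), $\sqrt n/2\le T^*\le\pi\zeta\sqrt n$.

\noindent\textbf{Step 1. Find a sequence with linearly many rounds.} Call a drawn point $p$ \emph{narrow} if the direction of $-p$ is less than $15^\circ$ away from $0^\circ$, $120^\circ$ or $240^\circ$. Consider the first $n$ draws, including the rejected ones, sorted by modulus. Their directions are independent and uniform. Scan them in order and greedily select narrow points of types $\tA,\tB,\tC,\tA,\dots$. Each point is selected with conditional probability $1/12$. With probability tending to $1$, this gives $n/36-o(n)$ complete rounds.

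Given the earlier draws, a draw is rejected with probability at most $n/R_0^2\le1/100$. So, with probability tending to $1$, at most $n/100+o(n)$ of the first $n$ draws are rejected. Discard each round that contains a rejected point. Since $1/36-1/100>1/60$, there remains an $M$-round sequence $V$ of narrow agents with $M\ge n/60$.

\noindent\textbf{Step 2. Prove Theorem 3.} Theorem 1, applied to $V$, gives $T_k=\Omega(n^{3/2}/\sqrt{n+k})$ for all $k$ simultaneously. Since $n+k\le n^2$, we have $R\le\zeta\sqrt n\le\zeta n^{3/2}/\sqrt{n+k}$. Theorem 2 therefore gives $T_k=O(n^{3/2}/\sqrt{n+k})$. Dividing by $T^*$ yields (\ref{eq:price}).

\noindent\textbf{Step 3. Count the critical pairs, and prove Corollary 1.} Consider two narrow agents $i<j$, and write $x_i^\circ=y_ie_i$ and $x_j^\circ=y_je_j$. The angle $\psi$ between $e_i$ and $e_j$ is at most $150^\circ$. For $t\le2|p_i|$ we have $y_i-y_j=|p_j|-|p_i|$, and so
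\[
|x_i^\circ-x_j^\circ|^2=(y_i-y_j)^2\cos^2\frac\psi2+(y_i+y_j)^2\sin^2\frac\psi2\ge\frac{(|p_j|-|p_i|)^2}{16}.
\]
For $t\ge2|p_i|$, agent $i$ rests at $-p_i$. Thus the pair can be $\varepsilon$-critical only if the moduli differ by at most $8\varepsilon$, or one start is within $2\varepsilon$ of the line of the other.

For two independent uniform draws, the first event has probability at most $32\varepsilon/R_0$, because the modulus has density at most $2/R_0$. The second has probability at most $16\varepsilon/(\pi R_0)$, by the area of a strip. The expected number of such pairs among the first $n$ draws is therefore at most $19n^2\varepsilon/R_0$. By Markov's inequality and Step 1, with probability at least $0.99-o(1)$ the sequence $V$ exists and contains at most $1900\,n^2\varepsilon/R_0\le190\,\varepsilon n^{3/2}$ critical pairs.

Linear interpolation from $x^\circ$ to a motion $y$ within distance $\varepsilon$ breaks only $\varepsilon$-critical pairs. Following it by the given deformation breaks at most $k+190\,\varepsilon n^{3/2}$ pairs contained in $V$. Theorem 1, with $M\ge n/60$ and $T^*\le\pi\zeta\sqrt n$, now gives Corollary 1.

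\end{document}
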